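\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\P{{\mathbb P}}
\def\PO{{\cal P}_\Omega}\def\HS{{\rm HS}}\def\tr{{\rm tr}}\def\polylog{{\rm polylog}}
\def\bT{\boldsymbol T}\def\bX{\boldsymbol X}\def\bY{\boldsymbol Y}\def\bZ{\boldsymbol Z}
\def\bG{\boldsymbol G}\def\bS{\boldsymbol S}\def\bW{\boldsymbol W}\def\eps{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of Lemma \ref{#1}.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{On Tensor Completion via Semidefinite Programming:\\ The Tradeoff Between Sample Size, Rank and Program Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor nuclear norm minimization completes an incoherent $d\times d\times d$ tensor of moderate rank $r$ from about $\sqrt r\,d^{3/2}$ entries. This norm is NP-hard to compute, and the best guarantees for its tractable relaxations ask for about $rd^{3/2}$ entries. We prove that no semidefinite relaxation of polynomial size avoids this loss, and we determine the cost of removing it. For a random tensor of order $k$ and at least polylogarithmic rank $r$, every norm with a semidefinite representation of size $d^\ell$ needs $rd^{k/2}/\ell^{k/2-1}$ entries, up to logarithmic factors and as long as this is below $d^k$. For third order tensors with random sign factors we give a norm that attains this bound when $r^2$ and $r\ell$ are somewhat below $d$. In particular, the sample size $\sqrt r\,d^{3/2}$ is reached by semidefinite programs of size essentially exponential in the rank, and by no smaller ones. The lower bound also proves a conjecture of Potechin and Steurer within the class of semidefinite norm minimization methods.
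\end{abstract}
\newpage

\section{Introduction}
Let $\bT\in\R^{d\times\cdots\times d}$ be a $k$th order tensor of rank $r$. We observe its entries on a random set $\Omega\subseteq[d]^k$, which contains each index independently with probability $p=n/d^k$. Write $\PO$ for the map that sets the entries outside $\Omega$ to zero. The convex approach to completing $\bT$ is to fix a norm $R$ and solve
\begin{equation}\label{prog}
\min_{\bX} R(\bX)\qquad\text{subject to }\PO\bX=\PO\bT .
\end{equation}
For incoherent matrices the nuclear norm succeeds with $n=rd\,\polylog(d)$, which is essentially optimal, and (\ref{prog}) is then a small semidefinite program. See Cand\`es and Recht (2009) and Gross (2011).

For $k=3$, no norm is known to combine these two virtues. Unfolding $\bT$ into matrices leads to a requirement of order $rd^2$. Yuan and Zhang (2014) proved that under two coherence conditions the tensor nuclear norm needs only
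\begin{equation}\label{yz}
n\ge\big(\sqrt r\,d^{3/2}+r^2d\big)\polylog(d),
\end{equation}
where the first term dominates for $r\le d^{1/3}$. The same factor $\sqrt r$ appeared in simulations of Jain and Oh (2014). But the tensor nuclear norm is NP-hard to compute (Friedland and Lim, 2018). Following Barak and Moitra (2016), Potechin and Steurer (2017) showed that a semidefinite relaxation recovers incoherent orthogonal tensors from $rd^{3/2}\polylog(d)$ entries. They conjectured that this is optimal among polynomial time algorithms, up to logarithmic factors. Kivva and Potechin (2020) obtained the same sample size for random spherical factors with $r\le d^{3/2}/\polylog(d)$, and drew attention to the gap from (\ref{yz}).

The question is whether a better tractable norm can close this gap. Say that $R$ has {\it size} at most $m$ if its unit ball is a linear image of an affine section of the cone of $m\times m$ positive semidefinite matrices. This covers sums of nuclear norms of unfoldings, norms obtained from the sum-of-squares hierarchy, and any other norm that can be written with linear, second order cone and semidefinite constraints. No symmetry is assumed, and the coefficients are arbitrary real numbers.

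We show that, up to logarithmic factors, the best sample size available to norms of size $m$ is
\begin{equation}\label{law}
n\asymp \frac{r\,d^{3/2}}{\sqrt{\log m}} .
\end{equation}
The lower bound holds for all ranks above a power of $\log d$ and extends to every order (Theorem \ref{th-1}). For $r\le d^{1/3}$ it also holds for tensors that satisfy the assumptions both of Yuan and Zhang and of Potechin and Steurer (Theorem \ref{th-2}). The upper bound holds for random sign factors when $r^2$ and $r\log m$ are at most $d/\polylog(d)$ (Theorem \ref{th-3}). Thus $rd^{3/2}$ is optimal among norms of polynomial size, and {\it the sample size $\sqrt r\,d^{3/2}$ requires $\log m$ to be of order $r$}, up to logarithmic factors.

Earlier lower bounds do not address this gap. Mu et al.\ (2013) treated sums of nuclear norms of unfoldings. Barak and Moitra (2016) tied noisy completion from fewer than $d^{3/2}$ entries to the refutation of random constraint satisfaction problems. A barrier at $d^{3/2}$, however, cannot separate tractable norms from the tensor nuclear norm. For general extended formulations of constraint satisfaction problems, Lee, Raghavendra and Steurer (2015) proved superpolynomial semidefinite lower bounds, and Brown-Cohen and Raghavendra (2020) treated linear programs on random instances. Exponential semidefinite lower bounds were recently obtained, using noise operators, by Kothari and Lin (2026) and in arXiv:2612.35578. Our smoothing lemma (Lemma \ref{lm-smooth}) is in the spirit of these last two works, although we prove it from scratch.

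Like the analysis of Yuan and Zhang, ours is based on the subdifferential. Recovery requires a subgradient of $R$ at $\bT$ that is supported on $\Omega$, so the subdifferential must be wide in the direction of the sampling error. We make two observations. First, by exchangeability of the components, the subdifferential of {\it any} norm has width only about $R(\bT)/r$ in the direction of a new random rank-one tensor. This is the source of the factor $r$. Second, for a norm of small size, the width in a sparse random direction is controlled by the width in a random rank-one direction. The proof of this uses pseudo-calibration (Barak et al., 2016) and a device from the theory of $K$-convexity (see Pisier, 1989).

For the upper bound we relax the atomic norm of sign tensors (Ghadermarzy, Plan and Y{\i}lmaz, 2017). The dependence on $\log m$ in (\ref{law}) is familiar from refutation (Raghavendra, Rao and Schramm, 2017). We use Kikuchi matrices (Wein, El Alaoui and Moore, 2019; Hastings, 2020) with pruning (Guruswami, Kothari and Manohar, 2022), modified so that the certified error vanishes exactly at the components of $\bT$.

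Section \ref{sec:norm} collects facts about norms. Section \ref{sec:main} states the three theorems and reduces them to two probabilistic lemmas, which are proved in Sections \ref{sec:samp} and \ref{sec:sparse}. Section \ref{sec:disc} discusses the scope of the results.

\section{Tensor Norms}\label{sec:norm}
Throughout, $k\ge3$ is fixed and $d$ is large. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line. We write $\|\cdot\|_\HS$ and $\|\cdot\|_{\max}$ for the entrywise $\ell_2$ and $\ell_\infty$ norms. For $x=(x^1,\ldots,x^k)\in\{\pm1\}^{kd}$ let $\bS_x=x^1\otimes\cdots\otimes x^k$, and write $\bS$ when $x$ is uniformly random.

We use two forms of hypercontractivity (see O'Donnell, 2014; Borell, 1979). If $f(\eps)=\sum_\alpha\hat f(\alpha)\eps^\alpha$ is a function of independent signs with values in a Euclidean space, then
\begin{equation}\label{H1}
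(\E\|f\|^4)^{1/2}\le\sum_\alpha3^{|\alpha|}\|\hat f(\alpha)\|^2 .
\end{equation}
If $f$ is a polynomial of degree at most $k$ in independent signs or Gaussians, with values in any normed space, then
\begin{equation}\label{H2}
\E\|f\|^2\le C(\E\|f\|)^2 .
\end{equation}

\subsection{Factorization}
Let $K^\circ$ be the unit ball of the dual norm of $R$, and put $\gamma=\max_{\bG\in K^\circ}\|\bG\|_\HS$, so that $R(\bX)\le\gamma\|\bX\|_\HS$. The size of $R$ enters only through the following known fact.

\begin{lemma}\label{lm-fact}
Let $R$ have size at most $m$. Take finitely many $\bG_i\in K^\circ$ and tensors $\bX_j$, and suppose that $M_{ij}=R(\bX_j)-\langle\bG_i,\bX_j\rangle\le\Delta$. Then $M_{ij}=\tr(A_iB_j)$ for symmetric matrices of order $m+1$ with $0\preceq A_i\preceq I$ and $0\preceq B_j\preceq(m+1)\Delta I$.
\end{lemma}

\pf{lm-fact}
Let the unit ball be $\{\pi(Z):Z\succeq0,\ Z\in{\cal L}\}$ with $\pi$ linear and $\cal L$ affine. After passing to a face of the cone, we may assume that $\cal L$ contains a positive definite matrix. Strong duality gives $A_i'\succeq0$ and $c_i\ge0$ such that $1-\langle\bG_i,\pi(Z)\rangle=\tr(A_i'Z)+c_i$ on $\cal L$. Choosing a feasible $Z$ for each $\bX_j/R(\bX_j)$ gives a positive semidefinite factorization of $M$ of order $m+1$, as in Gouveia, Parrilo and Thomas (2013). Bri\"et, Dadush and Pokutta (2015) proved that such a factorization can be rescaled so that all factors have operator norm at most $\sqrt{(m+1)\Delta}$. Moving this scalar from $A_i$ to $B_j$ finishes the proof. \qed

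\subsection{Subdifferential at a Random Tensor}
The subdifferential of $R$ at $\bX$ is $\partial R(\bX)=\{\bG\in K^\circ:\langle\bG,\bX\rangle=R(\bX)\}$. It is unchanged when $\bX$ is multiplied by a positive number. Define
$$
h_{\bX}(\bY)=\max_{\bG\in\partial R(\bX)}\langle\bG,\bY\rangle,\qquad \kappa(\bX)=\E_{\bS}R(\bX+\bS)-R(\bX)\ge0 .
$$

We consider random tensors $\bT=\bT_1+\cdots+\bT_r$ with $\bT_l=a_l^1\otimes\cdots\otimes a_l^k$, independent of $\Omega$. In the {\it sign model} the vectors $a_l^j$ are independent and uniform on $\{\pm1\}^d$. In the {\it spherical model} they are independent and uniform on the sphere of radius $\sqrt d$. In the {\it orthogonal model}, used only for $k=3$ and $r\le d^{1/3}$, the families $(a_l^j/\sqrt d)_{l\le r}$ for $j=1,2,3$ are independent uniformly random orthonormal frames. In each model let $\rho=\E R(\bT)$.

\begin{lemma}\label{lm-kink}
Let $R$ be any norm and $r\ge2$. In each model, $\E\kappa(t\bT)\le C\rho/r$ for some nonrandom $t>0$. Moreover, $\gamma\le C\rho/\sqrt r$ in the sign and spherical models, and $\gamma\le C\rho$ in the orthogonal model.
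\end{lemma}

\pf{lm-kink}
Draw one more component $\bT_{r+1}$ from the model. Each $\bT-\bT_l+\bT_{r+1}$ has the law of $\bT$, and the average of these $r$ tensors is $(1-1/r)\bT+\bT_{r+1}$. By convexity,
\begin{equation}\label{exch}
\E R\big((1-1/r)\bT+\bT_{r+1}\big)\le\rho .
\end{equation}

In the first two models, the conditional mean of $\bT_{r+1}$ given $\bT$ and the signs of the new factors is $c_*\bS$, where $c\le c_*\le1$ and $\bS$ is independent of $\bT$. With $t=(1-1/r)/c_*$, Jensen's inequality and (\ref{exch}) give $c_*\E\kappa(t\bT)\le\rho/r$. Now let $\bS_1,\ldots,\bS_r$ be independent copies of $\bS$, and let $\bG\in K^\circ$. By (\ref{H2}) and Jensen's inequality,
$$
\sqrt r\,\|\bG\|_\HS\le C\,\E\Big|\Big\langle\bG,\sum_l\bS_l\Big\rangle\Big|\le C\,\E R\Big(\sum_l\bS_l\Big)\le C\rho .
$$

In the orthogonal model, obtain $a_{r+1}^j$ by projecting an independent standard Gaussian vector $g^j$ onto the orthogonal complement of $a_1^j,\ldots,a_r^j$ and rescaling. Then $\|g^j-a_{r+1}^j\|^2$ has the law of $\chi_r^2+(\chi_{d-r}-\sqrt d)^2$, whose mean is at most $Cr$. Put $\bZ=g^1\otimes g^2\otimes g^3$, and write $\bZ-\bT_{r+1}$ as a telescoping sum of three terms. Each is a tensor product of independent rotation invariant vectors, so its expected norm is the product of their expected lengths times $d^{-3/2}\E R(\bT_1)$. Since the signs of the components can be flipped independently, $\E R(\bT_1)\le\rho$. Hence
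$$
\E R(\bZ-\bT_{r+1})\le C\sqrt{r/d}\;\rho\le C\rho/r .
$$
Thus (\ref{exch}) holds with $\bZ$ in place of $\bT_{r+1}$ and $(1+C/r)\rho$ in place of $\rho$, and we conclude as before with $c_*=(2/\pi)^{3/2}$. Finally, $\gamma\le C\,\E R(\bZ)\le C\rho$ by (\ref{H2}). \qed

\subsection{Sum-of-Squares Norms}
Here $k=3$ and $\ell$ is a positive integer. For real functions on $\{\pm1\}^{3d}$, write $f\le_s g$ if $g-f$ is a sum of squares of polynomials of degree at most $s$. A nonnegative function of at most $s$ coordinates is such a square. A {\it pseudo-expectation} is a linear functional $\tilde\E$ on polynomials of degree at most $22\ell$ such that $\tilde\E1=1$ and $\tilde\E q^2\ge0$ whenever $\deg q\le11\ell$.

The set of all tensors $\tilde\E\bS_x$ is compact, convex and symmetric, and it contains every $\bS_x$. It is therefore the unit ball of a norm $R_\ell$. Since $\tilde\E$ is described by its moment matrix, $R_\ell$ has size at most $(3d+1)^{11\ell}$.

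For $a\in\{\pm1\}^{3d}$ let $\Delta_a(x)$ be the Hamming distance from $x$ to $a$, and define the seminorm
$$
\Lambda_a(\bZ)=\inf\big\{\Lambda\ge0:\ \pm\langle\bZ,\bS_x-\bS_a\rangle\le_{8\ell}\Lambda\,\Delta_a(x)\big\}.
$$
An entry of $\bS_x-\bS_a$ depends on three coordinates of $x$, and its modulus is at most twice the number of these at which $x$ and $a$ differ. Consequently,
\begin{equation}\label{crude}
\Lambda_a(\bZ)\le2\max\{\ell_1\text{ norm of a slice of }\bZ\}.
\end{equation}

\section{Exact Tensor Recovery}\label{sec:main}
Success in (\ref{prog}) is monotone in $\Omega$, so the results below transfer in the usual way to uniformly sampled subsets of a given cardinality.

\begin{theorem}\label{th-1}
There is a constant $C_0=C_0(k)$ with the following property. Let $d\ge C_0$, $1\le\ell\le d$ and $(\log d)^{C_0}\le r\le d^k$, and let $R$ be any norm of size at most $d^\ell$. Suppose that
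\begin{equation}\label{nlow}
n\le(\log d)^{-C_0}\min\Big\{\frac{r\,d^{k/2}}{\ell^{k/2-1}},\ d^k\Big\}.
\end{equation}
Then, in both the sign model and the spherical model,
$$\P\{\bT\text{ is a minimizer of }(\ref{prog})\}\le C_0/\log d .$$
\end{theorem}

\begin{theorem}\label{th-2}
In the setting of Theorem \ref{th-1}, let $k=3$ and $r\le d^{1/3}$. There is a nonrandom tensor $\bT=\sum_{l\le r}u_l^1\otimes u_l^2\otimes u_l^3$, with each family $(u_l^j)_{l\le r}$ orthonormal, such that
$$
\max_{j,l}\|u_l^j\|_\infty\le C_0\sqrt{(\log d)/d},\qquad\|\bT\|_{\max}\le\sqrt{r/d^3}\,(\log d)^3,
$$
and $\bT$ is a minimizer of (\ref{prog}) with probability at most $C_0/\log d$.
\end{theorem}

The tensor in Theorem \ref{th-2} is its own dual for the tensor nuclear norm. Its coherence parameters in the sense of Yuan and Zhang (2014) therefore satisfy $\mu(\bT)\le C_0^2\log d$ and $\alpha(\bT)\le(\log d)^3$. By their Theorem 1, the tensor nuclear norm recovers it from $\sqrt r\,d^{3/2}\polylog(d)$ entries. It follows that any norm with the guarantee (\ref{yz}) has size at least $\exp(r/\polylog(d))$.

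\begin{theorem}\label{th-3}
Let $k=3$, and let $r,\ell$ be positive integers with $r\max\{r,\ell\}\le d/(\log d)^{16}$. Suppose that
\begin{equation}\label{nup}
n\ge\frac{r\,d^{3/2}}{\sqrt\ell}\,(\log d)^8 .
\end{equation}
Then, in the sign model, $\bT$ is the unique minimizer of (\ref{prog}) for $R=R_\ell$ with probability at least $1-C/\log d$.
\end{theorem}

Theorems \ref{th-1} and \ref{th-3} together give (\ref{law}). The choice $\ell=r$ gives the sample size $\sqrt r\,d^{3/2}(\log d)^8$.

\subsection{Ruling Out a Dual Certificate}
The lower bounds rest on the following inequality, which is proved in Section \ref{sec:samp}. Put
$$
\Theta=(\log d)^k\Big(1+\sqrt{n\,\ell^{k/2-1}/d^{k/2}}\Big).
$$

\begin{lemma}\label{lm-samp}
Let $R$ have size at most $d^\ell$ with $1\le\ell\le d$. For any fixed tensors $\bX$ and $\bY$,
$$
\E\,h_{\bX}(\PO\bY-p\bY)\le C\,\Theta\,\|\bY\|_{\max}\big(\kappa(\bX)+d^{-k}\gamma\big).
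$$
\end{lemma}

Fix $\bT$, assume $p\le1/2$, and put $\bZ=\PO\bT-p\bT$. Let $\cal M$ be the event that $\bT$ is a minimizer. On $\cal M$, first order optimality provides $\bG\in\partial R(\bT)$ with $\PO\bG=\bG$, and so
$$h_{\bT}(\bZ)\ge\langle\bG,\bZ\rangle=(1-p)R(\bT)\ge R(\bT)/2 .$$
Off $\cal M$ we still have $h_{\bT}(\bZ)\ge-|\langle\bG_0,\bZ\rangle|$ for a fixed $\bG_0\in\partial R(\bT)$, and $\E\langle\bG_0,\bZ\rangle^2\le p\gamma^2\|\bT\|_{\max}^2$. Taking expectations and applying Lemma \ref{lm-samp} with $\bX=t\bT$ and $\bY=\bT$, we find for every $t>0$ that
\begin{equation}\label{obst}
R(\bT)\,\P\{{\cal M}\mid\bT\}\le C\|\bT\|_{\max}\Big\{\Theta\big(\kappa(t\bT)+d^{-k}\gamma\big)+\sqrt p\,\gamma\Big\}.
\end{equation}

\subsection{Proof of Theorems \ref{th-1} and \ref{th-2}}
In any of the three models, let $\cal E$ be the event that all coordinates of all $a_l^j$ are at most $C\sqrt{\log d}$ in modulus and that $\|\bT\|_{\max}\le\sqrt r(\log d)^k$. The coordinates are subgaussian, and the components may be multiplied by independent signs without changing their joint law. Hoeffding's inequality for these signs gives $\P({\cal E})\ge1-d^{-10}$. By (\ref{obst}), Lemma \ref{lm-kink} and $r\le d^k$,
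$$
\E\big[R(\bT)1_{{\cal M}\cap{\cal E}}\big]\le C(\log d)^k\big(\Theta\rho/\sqrt r+\sqrt{pr}\,\gamma\big).
$$
Our assumptions give $\Theta/\sqrt r\le2(\log d)^{k-C_0/2}$. In the sign and spherical models $\sqrt{pr}\,\gamma\le C\sqrt p\,\rho$, and $p\le(\log d)^{-C_0}$. In the orthogonal model $\gamma\le C\rho$ and $pr\le r^2d^{-3/2}\le d^{-5/6}$. In all cases, $C_0\ge4k+6$ yields
\begin{equation}\label{weighted}
\E\big[R(\bT)1_{{\cal M}\cap{\cal E}}\big]\le C\rho/(\log d)^3 .
\end{equation}

In the orthogonal model $R(\bT)\le\gamma\sqrt{rd^3}\le Cd^2\rho$, so $\E[R(\bT)1_{\cal E}]\ge\rho/2$. By (\ref{weighted}), some realization in $\cal E$ has $\P\{{\cal M}\mid\bT\}\le C/(\log d)^3$. Dividing it by $d^{3/2}$ proves Theorem \ref{th-2}.

For Theorem \ref{th-1} it remains to show that $R(\bT)$ is rarely much smaller than $\rho$. Let $J=\lceil(\log d)^2\rceil$. Split the components into $J$ groups of at least $\lfloor r/J\rfloor$ each, with sums $\bY_1,\ldots,\bY_J$. The expected norm of a sum of $s$ components is nondecreasing and subadditive in $s$, so $\E R(\bY_j)\ge\rho/(2J)$.

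We also have $\E R(\bY_j)^2\le C(\E R(\bY_j))^2$. For signs this is (\ref{H2}). In the spherical model, multiply each $\bT_l$ by an independent $\varsigma_l$, distributed as a product of $k$ independent copies of $\chi_d/\sqrt d$. This makes the factors Gaussian, so that (\ref{H2}) applies. By Jensen's inequality the second moment decreases by at most a constant factor. By the contraction principle the first moment increases by at most the factor $\E\max_l\varsigma_l\le C$.

The Paley--Zygmund inequality now gives $\P\{R(\bY_j)\ge\rho/(4J)\}\ge c$. Except with probability $C/J$, at least $cJ/2$ groups have this property. Kleitman (1970) proved that if $s$ vectors in a normed space have norm at least $b$, then at most $\binom s{\lfloor s/2\rfloor}$ of their $2^s$ signed sums lie in any open ball of radius $b$. As the $\bY_j$ are independent and symmetric, $\P\{R(\bT)<\rho/(4J)\}\le C/\sqrt J$. Together with (\ref{weighted}),
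$$
\P({\cal M})\le d^{-10}+C/\sqrt J+CJ/(\log d)^3\le C/\log d .
$$
This proves Theorem \ref{th-1}. \qed

\subsection{Constructing a Dual Certificate}
We turn to Theorem \ref{th-3}. By monotonicity we may assume equality in (\ref{nup}), so that $r^{3/2}d(\log d)^8\le n\le d^2$. The probabilistic input is the following lemma, proved in Section \ref{sec:sparse}.

\begin{lemma}\label{lm-lip}
Let $k=3$, $1\le\ell\le d$ and $d\le n\le d^2$. Fix $a\in\{\pm1\}^{3d}$ and $\bY$ with $\|\bY\|_{\max}\le1$. With probability at least $1-d^{-2}$, we have $\Lambda_a(\PO\bY-p\bY)\le C\tau$, where
$$
\tau^2=(\log d)^5\Big(\frac n{\sqrt{d\ell}}+\frac d\ell+\frac{n^2\ell}{d^3}\Big).
$$
\end{lemma}

We first reweight the coordinates to make the factors exactly orthogonal. Fix a mode $j$. The vectors $\varphi_i=(a_l^j(i)a_{l'}^j(i))_{l<l'}$, $i\le d$, are independent, centered and isotropic. Suppose that no combination of them with coefficients in $[1/2,3/2]$ vanishes. By separation, some unit vector $u$ then satisfies
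$$
\frac1d\sum_i\langle u,\varphi_i\rangle>\frac12\cdot\frac1d\sum_i|\langle u,\varphi_i\rangle| .
$$
The first average has mean zero, and the second has mean at least $c$ by (\ref{H2}). By symmetrization and contraction, the supremum over $u$ of the deviation of either average from its mean has expectation at most $Cr/\sqrt d$. So, with probability $1-Cr/\sqrt d$, there are probability vectors $\theta^1,\theta^2,\theta^3$ with entries in $[1/(3d),3/d]$ such that $a_1^j,\ldots,a_r^j$ are orthonormal in $L_2(\theta^j)$.

We condition on factors with this property and with $\|\bT\|_{\max}\le C\sqrt{r\log d}$, which excludes probability at most $C/\log d$. Let $\bW_l$ be the entrywise product of $\theta^1\otimes\theta^2\otimes\theta^3$ and $\bT_l$, and let $\bW=\sum_l\bW_l$. Then
$$
\langle\bW_l,\bT_{l'}\rangle=1\{l=l'\},\qquad\|\bW_l\|_{\max}\le27/d^3,\qquad\|\bW\|_{\max}\le C\sqrt{r\log d}/d^3 .
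$$

Define the symmetric matrix $\Sigma$ by $\Sigma_{ll'}=p^{-1}\langle\PO\bW_l,\bT_{l'}\rangle$. By Bernstein's inequality, the following hold with probability $1-1/d$: the entries of $\Sigma-I$ are at most $C\sqrt{(\log d)/n}$ in modulus, those of $\Sigma{\bf1}-{\bf1}$ are at most $C\sqrt{r/n}\log d$ in modulus, and every slice contains at most $2n/d$ points of $\Omega$. In particular, $\Sigma-I$ has norm at most $1/2$ on $\ell_1$. Put
$$
b=\Sigma^{-1}{\bf1},\qquad\bG=p^{-1}\PO\sum_lb_l\bW_l .
$$
Then $\bG$ is supported on $\Omega$ and $\langle\bG,\bT_l\rangle=1$ for all $l$. Also $\|b-{\bf1}\|_1\le Cr^{3/2}n^{-1/2}\log d\le C/\log d$.

Let $\cal A$ consist of the $4r$ points $a=(\sigma a_l^1,\sigma'a_l^2,\sigma\sigma'a_l^3)$ with $\sigma,\sigma'=\pm1$. For these points $\bS_a=\bT_l$. Decompose
$$\bG-\bW=p^{-1}(\PO\bW-p\bW)+\sum_l(b_l-1)p^{-1}\PO\bW_l .$$
Apply Lemma \ref{lm-lip} to the first term and (\ref{crude}) to the others. With probability $1-1/d$, for all $a\in\cal A$,
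$$
d\,\Lambda_a(\bG-\bW)\le C(\log d)^3\Big(\frac{rd^{3/2}}{n\sqrt\ell}+\frac{rd^3}{n^2\ell}+\frac{r\ell}d\Big)^{1/2}+C\|b-{\bf1}\|_1<\frac1{50}.
$$
The function $H(x)=\langle\bG-\bW,\bS_x\rangle$ vanishes on $\cal A$. We have therefore shown that
\begin{equation}\label{Hbd}
H\le_{8\ell}\frac{\Delta_a}{50d}\le_1\frac3{50}\qquad\text{for all }a\in{\cal A}.
\end{equation}

\subsection{Proof of Theorem \ref{th-3}}
In this subsection $\preceq$ stands for $\le_{11\ell}$. Let $\xi_l,\eta_l,\zeta_l$ be the inner products of $x^j$ and $a_l^j$ in $L_2(\theta^j)$ for $j=1,2,3$. Both $1\pm\xi_l$ and, by Bessel's identity, $\pi_0=1-\sum_l\xi_l^2$ are sums of squares of affine functions. The same holds for $\eta$ and $\zeta$. Put
$$\Phi=1-\langle\bW,\bS_x\rangle=1-\sum_l\xi_l\eta_l\zeta_l .$$
Omitting the summation index $l$, we have the identities
\begin{align*}
2\Phi&=\Big(1-\sum\zeta^2\Big)+\sum(\zeta-\xi\eta)^2+\Big(1-\sum\xi^2\eta^2\Big),\\
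1-\sum\xi^2\eta^2&=\pi_0+\sum\xi^2(1-\eta^2)\\
&=\tfrac12\Big\{\Big(1-\sum\xi^4\Big)+\Big(1-\sum\eta^4\Big)+\sum(\xi^2-\eta^2)^2\Big\},\\
1-\sum\xi^4&=\pi_0+\sum\xi^2(1-\xi^2).
\end{align*}
All terms on the right are sums of squares. Using also the symmetry between $\eta$ and $\zeta$, we see that each of $\pi_0$, $\sum(\zeta-\xi\eta)^2$, $\sum\xi^2(1-\eta^2)$ and $\sum\xi^2(1-\zeta^2)$ is $\preceq2\Phi$, and that $\sum\xi^2(1-\xi^2)\preceq4\Phi$. Multiplying
$$2(1-\xi\eta\zeta)=(1-\zeta^2)+(\zeta-\xi\eta)^2+(1-\xi^2)+\xi^2(1-\eta^2)$$
by $\xi^2\preceq1$ and summing gives $\sum\xi^2(1-\xi\eta\zeta)\preceq5\Phi$.

For $a\in\cal A$ indexed by $(l,\sigma,\sigma')$, let $\pi_a=\xi_l^2(1+\sigma\xi_l)(1+\sigma'\eta_l)/4$. Then $0\le_3\pi_a$ and $\pi_0+\sum_a\pi_a=1$. The lower bound on the weights gives $\Delta_a\le_1(3d/2)(3-\sigma\xi_l-\sigma'\eta_l-\sigma\sigma'\zeta_l)$, whence
\begin{equation}\label{part}
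\sum_a\pi_a\Delta_a\preceq\frac{3d}2\sum\xi^2(3-\xi^2-\eta^2-\xi\eta\zeta)\preceq17d\,\Phi .
\end{equation}
By (\ref{Hbd}) and (\ref{part}), $H=\pi_0H+\sum_a\pi_aH\preceq(6+17)\Phi/50$. Therefore
$$
1-\langle\bG,\bS_x\rangle=\Phi-H\succeq\Phi/2\succeq0 .
$$

Clearly $R_\ell(\bT)\le r$. Let $\bX$ be any feasible tensor with $R_\ell(\bX)\le r$, and write $\bX=r\tilde\E\bS_x$. Since $\bG$ is supported on $\Omega$, we have $\langle\bG,\bX\rangle=\langle\bG,\bT\rangle=r$, and so $\tilde\E\Phi=0$. For every index $\omega$,
$$
\pm\Big(\bS_x(\omega)-\sum_a\pi_a\bS_a(\omega)\Big)\preceq\pi_0+2\sum_a\pi_a\Delta_a\preceq(2+34d)\Phi .
$$
Applying $\tilde\E$ shows that $\bX$ lies in the span of the $\bT_l$. Because $\Sigma$ is invertible, $\PO$ is injective on this span. Hence $\bX=\bT$. \qed

\section{Sampling Inequality for Subdifferentials}\label{sec:samp}

\subsection{Smoothing of positive matrix functions}
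For functions on a cube $\{\pm1\}^N$, let $U_t$ be the noise operator, which multiplies $\hat f(\alpha)$ by $e^{-t|\alpha|}$. Equivalently, $U_tf(\eps)=\E f(\eps')$, where the $\eps_i'$ are independent signs with means $e^{-t}\eps_i$. For matrix valued $f$, write $\|f\|_2^2=\E\|f\|_\HS^2$.

\begin{lemma}\label{lm-smooth}
Let $L\ge2$ be an integer. There is an integer $D\le CL(\log L)^2$, depending only on $L$, with the following property. For every function $A$ from a cube to symmetric $m\times m$ matrices with $0\preceq A\preceq I$, there is a matrix polynomial $A^*$ of degree at most $D$, positive semidefinite at every point of the cube, such that
$$\|U_{\log16}A-A^*\|_2\le7m2^{-L}.$$
\end{lemma}

\pf{lm-smooth}
We split a smoothed version of $A$ into a square of nearly low degree and small positive remainders, and then treat the remainders recursively.

Let $f=A^{1/2}$ and $q_t=1-e^{-2t}$, and let $\partial_\alpha$ denote mixed derivatives of the multilinear extension. Expand $f(\eps')$ about $e^{-t}\eps$. The increments are independent and centered, with variance $q_t$, so
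\begin{equation}\label{expand}
U_t(f^2)=\sum_{j\ge0}E_j(t),\qquad E_j(t)=q_t^j\sum_{|\alpha|=j}(U_t\partial_\alpha f)^2\succeq0 .
\end{equation}
In particular $\sum_jE_j(t)\preceq I$. Apply the same expansion to each $U_t\partial_\alpha f$. Since $\partial_\beta U_t=e^{-t|\beta|}U_t\partial_\beta$ and $q_t+e^{-2t}q_s=q_{t+s}$, we obtain
\begin{equation}\label{binom}
U_sE_j(t)=\sum_{j'\ge j}\P\{{\rm Bin}(j',q_t/q_{t+s})=j\}\,E_{j'}(t+s).
\end{equation}

Choose an integer $K$ with $L\le2^K<2L$. For $0\le i\le K$, define $t_i$ by $q_{t_i}=2^{i-K}\cdot15/16$, and let $n_i=3i^22^i$. Then $t_K=\log4$, and by convexity $t_i\le2^i\delta$ with $\delta=2^{-K}t_K$. We construct functions $V_i=\sum_{j\le n_i}w_i(j)E_j(t_i)$ with weights $w_i(j)\in[0,1]$, and we set $w_i(j)=0$ for $j>n_i$.

Start with $V_0=E_0(t_0)$. Then $U_{t_0}A=V_0+F_0$, where
$$0\preceq F_0=U_{t_0}\{(f-I/2)^2\}-(U_{t_0}f-I/2)^2\preceq I/4 .$$
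For $i\ge1$, (\ref{binom}) shows that $U_{t_i-t_{i-1}}V_{i-1}$ is a combination of the $E_j(t_i)$ with weights $\E w_{i-1}({\rm Bin}(j,1/2))$. Let $V_i$ be the part with $j\le n_i$, and let $F_i$ be the rest. Since $n_i/2-n_{i-1}\ge3i2^{i-1}$, Hoeffding's inequality bounds the weights in $F_i$ by $\exp(-3\cdot2^{i-1})$. Thus $0\preceq F_i\preceq\varepsilon_iI$, where $\varepsilon_0=1/4$ and $\varepsilon_i=\exp(-3\cdot2^{i-1})$ for $i\ge1$. These numbers satisfy $\sum\varepsilon_i\le1/2$ and $\sum\varepsilon_i2^{2^i}\le1$. For $t\ge t_K$, telescoping gives
\begin{equation}\label{tele}
U_tA=U_{t-t_K}V_K+\sum_{i=0}^KU_{t-t_i}F_i .
\end{equation}

Next we approximate $V_K$. Write $V_K=Q^\top Q$, where $Q$ stacks the matrices $U_{t_K}\partial_\alpha f$ with $|\alpha|\le n_K$, each multiplied by a number in $[0,1]$. The operator norm of $Q$ is at most $1$ everywhere. Put $D'=n_K+2L$ and $D=2D'$, and let $Q'$ be the part of $Q$ of degree greater than $D'$. By (\ref{H1}),
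$$
(\E\|Q'\|_\HS^4)^{1/2}\le\sum_{\substack{\alpha\cap\beta=\emptyset\\|\alpha|\le n_K,\ |\beta|>D'}}(3/16)^{|\beta|}\|\hat f(\alpha\cup\beta)\|_\HS^2\le2^{n_K-D'}\|f\|_2^2\le m4^{-L}.
$$
Here we used $(3/16)^{|\beta|}\le2^{n_K-D'}2^{-|\alpha\cup\beta|}$ and the fact that a set of size $j$ can be split in $2^j$ ways. Pointwise, $V_K$ differs from $(Q-Q')^\top(Q-Q')$ by at most $2\|Q'\|_\HS+\|Q'\|_\HS^2$. Their distance in $\|\cdot\|_2$ is therefore at most $3m2^{-L}$.

Let $\cal C$ be the convex cone of pointwise positive semidefinite polynomials of degree at most $D$. Let $\nu(t)$ be the supremum, over all $0\preceq A\preceq I$, of the distance in $\|\cdot\|_2$ from $U_tA$ to $\cal C$. Each $U_s$ is a contraction that preserves $\cal C$, so $\nu$ is nonincreasing, and $\nu\le m$. By (\ref{tele}), for integers $j\ge2^K$,
$$
\nu(j\delta)\le3m2^{-L}+\sum_{i=0}^K\varepsilon_i\,\nu\big((j-2^i)\delta\big).
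$$
Induction on $j$ gives $\nu(j\delta)\le m(6\cdot2^{-L}+2^{2^K-j})$, the cases $j\le2^K$ being trivial. Taking $j=2^{K+1}$, for which $j\delta=\log16$, completes the proof. \qed

\subsection{A counting bound}
For $\alpha\subseteq[d]^k$ and a tensor $\bY$, write $\bY^\alpha=\prod_{\omega\in\alpha}\bY(\omega)$.

\begin{lemma}\label{lm-count}
Suppose that $2e\,p\lambda^2d^{k/2}D^{k/2-1}\le1$. For any fixed function $B$ from $\{\pm1\}^{kd}$ to a Euclidean space,
$$
\E_\Omega\sum_{\alpha\subseteq\Omega,\,|\alpha|\le D}\lambda^{2|\alpha|}\big\|\E_x[\bS_x^\alpha B(x)]\big\|^2\le2\,\E_x\|B(x)\|^2 .
$$
\end{lemma}

\pf{lm-count}
Each $\bS_x^\alpha$ is a character of $x$. By Khintchine's inequality, the number of sets of size $t\ge1$ that give a specified character $\chi$ is at most
$$
\frac1{t!}\E\Big[\chi(x)\Big(\sum_\omega\bS_x(\omega)\Big)^t\Big]\le\frac1{t!}\Big(\E\Big|\sum_{i\le d}x_i^1\Big|^t\Big)^k\le\frac{(td)^{kt/2}}{t!}\le\big(e\,d^{k/2}t^{k/2-1}\big)^t .
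$$
Each such set lies in $\Omega$ with probability $p^t$. Every squared Fourier coefficient of $B$ thus receives total weight at most $\sum_{t\ge0}2^{-t}$, and Parseval's identity applies. \qed

\subsection{Proof of Lemma \ref{lm-samp}}
We may assume that $\|\bY\|_{\max}=1$. For $\eps\in\{\pm1\}^\Omega$, let $\bZ$ have entries $\eps_\omega\bY(\omega)$ on $\Omega$ and zero elsewhere. Since $h_{\bX}$ is sublinear, symmetrization gives $\E h_{\bX}(\PO\bY-p\bY)\le2\E h_{\bX}(\bZ)$ for uniform $\eps$. For each $(\Omega,\eps)$, choose $\bG=\bG_\Omega(\eps)\in\partial R(\bX)$ with $\langle\bG,\bZ\rangle=h_{\bX}(\bZ)$.

Apply Lemma \ref{lm-fact} to all these subgradients and the tensors $\bX+\bS_x$. We obtain
\begin{equation}\label{slack}
R(\bX+\bS_x)-R(\bX)-\langle\bG_\Omega(\eps),\bS_x\rangle=\tr\big(A_\Omega(\eps)B(x)\big),
\end{equation}
with matrices of order $m\le d^\ell+1$. The left side is at most $2\gamma d^{k/2}$. So $0\preceq A_\Omega\preceq I$, $B\succeq0$ and $\|B(x)\|_\HS\le2m^{3/2}\gamma d^{k/2}$. Note that $B$ does not depend on $\Omega$.

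Choose $L\le C\ell\log d$ such that $20m^{5/2}d^{k/2}2^{-L}\le d^{-k}$. Lemma \ref{lm-smooth} provides $D\le C\ell(\log d)^3$ and polynomials $A_\Omega^*$. Let $\lambda$ be the largest number in $(0,1]$ allowed by Lemma \ref{lm-count}. Then $\lambda^{-1}\log d\le C\Theta$.

Fix $s\in[-1,1]$. Draw $x$ uniformly, and given $x$, draw independent signs $\eps_\omega$, $\omega\in\Omega$, with means $s\lambda\bY(\omega)\bS_x(\omega)$. The mean of $\tr(A_\Omega^*(\eps)B(x))$ under this law is nonnegative. With $B_\alpha=\E_x[\bS_x^\alpha B(x)]$, this says that
$$
\sum_{\alpha\subseteq\Omega,\,|\alpha|\le D}(s\lambda)^{|\alpha|}\bY^\alpha\,\tr\big(\hat A_\Omega^*(\alpha)B_\alpha\big)\ge0 .
$$
Replace $\hat A_\Omega^*(\alpha)$ by $16^{-|\alpha|}\hat A_\Omega(\alpha)$ and average over $\Omega$. By the Cauchy--Schwarz inequality and Lemmas \ref{lm-smooth} and \ref{lm-count}, the change is at most
$$7m2^{-L}\cdot\sqrt2\cdot2m^{3/2}\gamma d^{k/2}\le d^{-k}\gamma .$$
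On the other hand, (\ref{slack}) gives
$$\tr\big(\hat A_\Omega(\alpha)B_\alpha\big)=\kappa(\bX)1\{\alpha=\emptyset\}-\big\langle\hat\bG_\Omega(\alpha),\E[\bS^\alpha\bS]\big\rangle .$$
We conclude that the polynomial
$$
\psi(s)=\E_\Omega\sum_{\alpha\subseteq\Omega,\,|\alpha|\le D}(s\lambda)^{|\alpha|}\bY^\alpha\big\langle\hat\bG_\Omega(\alpha),\E[\bS^\alpha\bS]\big\rangle
$$
satisfies $\psi(s)\le\kappa(\bX)+d^{-k}\gamma$ for $|s|\le1/16$.

Since $\bS$ and $-\bS$ have the same law, $\psi$ is odd, and the bound holds for $|\psi|$ as well. The entries of $\bS$ are orthonormal, so $\psi'(0)=\lambda\E\langle\bG,\bZ\rangle=\lambda\E h_{\bX}(\bZ)$. By Cauchy--Schwarz and Lemma \ref{lm-count} applied to $x\mapsto\bS_x$, the moduli of the coefficients of $\psi$ sum to at most $\sqrt2\gamma d^{k/2}$. Truncating $\psi$ at degree $J=\lceil k\log_2d\rceil$ therefore changes it by at most $d^{-k}\gamma$ on $[-1/16,1/16]$. Bernstein's inequality for the derivative of a polynomial of degree $J$ at the center of an interval now gives
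$$
\lambda\,\E h_{\bX}(\bZ)=\psi'(0)\le16J\big(\kappa(\bX)+2d^{-k}\gamma\big).
$$
As $J/\lambda\le C\Theta$, the lemma follows. \qed

\section{Certified Concentration for Sparse Tensors}\label{sec:sparse}
We now prove Lemma \ref{lm-lip}. Between scalar functions, $\preceq$ stands for $\le_{8\ell}$ in this section.

\subsection{Symmetrization}
Let $\bZ$ have entries $\eps_\omega\bY(\omega)$ on $\Omega$, with independent uniform signs, and zero elsewhere. Since $\Lambda_a$ is a seminorm,
$$\E\big(\Lambda_a(\PO\bY-p\bY)-2s\big)_+\le2\,\E\big(\Lambda_a(\bZ)-s\big)_+\qquad\text{for all }s .$$
Also $\Lambda_a(\bZ)\le2d^2$ by (\ref{crude}), and $\tau\ge1$. By Markov's inequality it suffices to prove that $\Lambda_a(\bZ)\le C\tau$ with probability $1-Cd^{-10}$. All the estimates below hold with this probability. In particular, by Chernoff's bound, every slice contains at most $C(n/d)\log d$ points of $\Omega$ and every fiber at most $C\log d$.

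Absorbing the signs of $\bS_a$ into $\bY$, we may take $a={\bf1}$. Write $x^1=1-2u$, $x^2=1-2v$ and $x^3=1-2w$ with $u,v,w\in\{0,1\}^d$. Then $\Delta_a=|u|+|v|+|w|$, where $|\cdot|$ is the sum of the coordinates. We expand $\langle\bZ,\bS_x-\bS_a\rangle$ in $u,v,w$.

The linear coefficients are multiples of slice sums of $\bZ$, and are at most $C\sqrt{n/d}\log d$ by Bernstein's inequality. The quadratic part consists of three terms of the form $4u^\top Mv$, where $M$ is obtained by summing $\bZ$ along one mode. The matrix Bernstein inequality (Tropp, 2012) gives $\|M\|\le C\sqrt{n/d}\log d$, and we have $\pm2u^\top Mv\preceq\|M\|(|u|+|v|)$. Both parts are thus bounded by $C\tau\Delta_a$.

For $e=(e_1,e_2)\in[d]^2$ let $y_e=v_{e_1}w_{e_2}$, and put $P_i=\sum_eZ_{ie}y_e$. The cubic part is $-8\sum_iu_iP_i$, and $\pm2\sum_iu_iP_i\preceq\tau|u|+\tau^{-1}\sum_iP_i^2$. The diagonal terms of $\sum_iP_i^2$ satisfy $\sum_{i,e}Z_{ie}^2y_e\preceq C(n/d)(\log d)|v|$. It therefore remains to prove
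\begin{equation}\label{off}
\sum_i\sum_{e\ne f}Z_{ie}Z_{if}\,y_ey_f\preceq C\tau^2(|v|+|w|).
\end{equation}

\subsection{Matrix representation}
Take four disjoint copies of $[d]$, and let $z=(v,w,v,w)$ be indexed by their union. Divide each copy into $\ell$ blocks of size at most $b=\lceil d/\ell\rceil$. A {\it configuration} is a subset of the union that meets each block at most once.

For a block $B$, consider the space with orthonormal basis $\delta_\emptyset$ and $\delta_j$, $j\in B$, and put
$$
\phi_B=\frac1{\sqrt2}\Big(\delta_\emptyset+\frac1{\sqrt b}\sum_{j\in B}z_j\delta_j\Big),\qquad\Psi_B=\phi_B\phi_B^\top+\frac12\Big(1-\frac1b\sum_{j\in B}z_j\Big)\delta_\emptyset\delta_\emptyset^\top .
$$
Each $\Psi_B$ is a sum of outer squares of vectors that are affine in $z$. The matrix $\Psi=\bigotimes_B\Psi_B$, indexed by configurations, therefore satisfies $0\le_{4\ell}\tr(M\Psi)$ for every positive semidefinite $M$.

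Let $\cal S$ be a random configuration with independent blocks, in which each index is present with probability $1/(2b)$. The diagonal of $\Psi$ is the law of ${\cal S}\cap{\rm supp}(z)$. If $\cal N$ is the diagonal matrix of configuration sizes, it follows that
\begin{equation}\label{number}
\tr({\cal N}\Psi)=(|v|+|w|)/b .
\end{equation}

Let $\Omega_i=\{e:(i,e)\in\Omega\}$. Let $N_i$ contain the first coordinates of its members, placed in copies 1 and 3, and their second coordinates, placed in copies 2 and 4. Set $h=C_1(1+n\ell/d^2)\log d$ with $C_1$ a large constant. Given $e$ and $f$, regard $e_1,e_2,f_1,f_2$ as elements of copies $1,2,3,4$ respectively. Define the partial permutation matrix $M^i_{ef}$ to have a one in position
$$\big(V\cup\{e_2,f_2\},\ V\cup\{e_1,f_1\}\big)$$
for each configuration $V$ that avoids the blocks of these four elements and satisfies $|V\cap N_i|\le h$.

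Since $\Psi_B(\emptyset,j)=z_j/(2\sqrt b)$, we have
$$
16b^2\,\tr(M^i_{ef}\Psi)=y_ey_f\{1-\vartheta(z)\},\qquad\vartheta(z)=\P\{|{\cal S}'\cap{\rm supp}(z)\cap N_i|>h\},
$$
where ${\cal S}'$ is $\cal S$ with the four blocks removed. Both $\vartheta(z)$ and $\vartheta({\bf1})-\vartheta(z)$ are averages of nonnegative functions of at most $4\ell$ coordinates, so they are sums of squares. Moreover $\E|{\cal S}\cap N_i|\le2|\Omega_i|/b\le C(n\ell/d^2)\log d$, and Chernoff's bound gives $\vartheta({\bf1})\le d^{-5}$. Hence $Z_{ie}Z_{if}y_ey_f\vartheta(z)\preceq d^{-5}|v|$. There are at most $d^5$ triples $(i,e,f)$, so
\begin{equation}\label{rep}
\sum_i\sum_{e\ne f}Z_{ie}Z_{if}\,y_ey_f\preceq16b^2\,\tr(X\Psi)+|v|,
\end{equation}
where $X=\sum_iX_i$ and $X_i=\sum_{e\ne f}Z_{ie}Z_{if}M^i_{ef}$.

\subsection{Proof of Lemma \ref{lm-lip}}
Replace $X_i$ by zero if some fiber in slice $i$ has more than $C\log d$ points of $\Omega$. This changes nothing on the event under consideration. The $X_i$ are independent and centered, and they preserve the size of a configuration. Restrict them to configurations of size $t$, where $1\le t\le4\ell$. There are at most $(4d)^t$ of these.

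A nonzero row or column of $X_i$ is indexed by a configuration with at most $h+2$ elements in $N_i$. At most $C(h\log d)^2$ pairs $e,f\in\Omega_i$ contribute to it, so $\|X_i\|\le C(h\log d)^2$.

Given $\Omega$, the products of signs attached to different unordered pairs $\{e,f\}$ are orthonormal. Hence $\E[X_i^\top X_i\mid\Omega]$ is dominated by the diagonal matrix $2\sum_{e\ne f\in\Omega_i}(M^i_{ef})^\top M^i_{ef}$. A given configuration contains both $e_1$ and $f_1$ for at most $(td)^2$ pairs $(e,f)$, and each pair lies in $\Omega_i$ with probability $p^2$. The same argument applies to $X_iX_i^\top$. Thus
$$
\max\Big\{\Big\|\sum_i\E X_i^\top X_i\Big\|,\Big\|\sum_i\E X_iX_i^\top\Big\|\Big\}\le2dp^2(td)^2=2n^2t^2/d^3 .
$$
By the matrix Bernstein inequality and a union bound over $t$, the restriction of $X$ to size $t$ has norm at most
$$
C\Big(\frac{nt}{d^{3/2}}\sqrt{t\log d}+th^2(\log d)^3\Big)\le\Gamma t,\qquad\Gamma=C\Big(\frac{n\sqrt{\ell\log d}}{d^{3/2}}+h^2(\log d)^3\Big).
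$$
Also $X$ vanishes on the empty configuration. So $\Gamma{\cal N}-(X+X^\top)/2$ is positive semidefinite, and (\ref{number}) gives $\tr(X\Psi)\preceq\Gamma(|v|+|w|)/b$. Since $b\le2d/\ell$, we have $b\Gamma\le C\tau^2$. Now (\ref{rep}) yields (\ref{off}). \qed

\section{Discussions}\label{sec:disc}
The tensor nuclear norm improves on matricization in two ways: it replaces $d^2$ by $d^{3/2}$, and $r$ by $\sqrt r$. The first gain was known to survive semidefinite relaxation. We have shown that the second is lost, up to logarithmic factors, in every relaxation of polynomial or quasi-polynomial size. It is then regained gradually, at the rate (\ref{law}), as the size grows. At the other extreme, Theorem \ref{th-1} shows that once $r\ge d^{k/2}$, norms of polynomial size need a $1/\polylog(d)$ fraction of all entries, although the tensor has only $O(rd)$ parameters.

The lower bounds concern a single program (\ref{prog}) whose norm is chosen before the data are seen, possibly with knowledge of $r$ and $n$. They do not cover nonconvex, algebraic or adaptively reweighted methods, so we do not settle the conjecture of Potechin and Steurer for arbitrary polynomial time algorithms. Some lower bound on $r$ is needed in Theorem \ref{th-1}, because a single sign tensor minimizes the max norm as soon as one entry is observed. The matching upper bound is proved only for third order tensors with sign factors, in the range of Theorem \ref{th-3}. We have not tried to optimize the logarithmic factors.

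\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2016). A nearly tight sum-of-squares lower bound for the planted clique problem. {\it FOCS}.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. {\it COLT}.

Borell, C. (1979). On the integrability of Banach space valued Walsh polynomials. {\it S\'eminaire de Probabilit\'es XIII}.

Bri\"et, J., Dadush, D. and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. {\it Math.\ Program.} 153.

Brown-Cohen, J. and Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. {\it SODA}.

Cand\`es, E. and Recht, B. (2009). Exact matrix completion via convex optimization. {\it Found.\ Comput.\ Math.} 9.

{\it Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence} (2026). arXiv:2612.35578.

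Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. {\it Math.\ Comp.} 87.

Ghadermarzy, N., Plan, Y. and Y{\i}lmaz, \"O. (2017). Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.

Gouveia, J., Parrilo, P. and Thomas, R. (2013). Lifts of convex sets and cone factorizations. {\it Math.\ Oper.\ Res.} 38.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Trans.\ Inform.\ Theory} 57.

Guruswami, V., Kothari, P. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. {\it STOC}.

Hastings, M. (2020). Classical and quantum algorithms for tensor principal component analysis. {\it Quantum} 4.

Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. arXiv:1406.2784.

Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.

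Kleitman, D. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. {\it Adv.\ Math.} 5.

Kothari, P. and Lin, A. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. {\it STOC}.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2013). Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.

Pisier, G. (1989). {\it The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. {\it COLT}.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. {\it STOC}.

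Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. {\it Found.\ Comput.\ Math.} 12.

Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. {\it FOCS}.

Yuan, M. and Zhang, C.-H. (2014). On tensor completion via nuclear norm minimization. arXiv preprint; {\it Found.\ Comput.\ Math.} 16 (2016).

\endgroup
\end{document}
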